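\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Var}{\operatorname{Var}}

\title{Random Fourier features dequantize trainable quantum models without alignment or concentration assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Random Fourier features (RFF) are known to match the best model of a parameterized quantum circuit (PQC), provided one can sample from a concentrated frequency distribution which is aligned with that unknown model. We replace these conditions by trainability: some algorithm which reads a few measurement outcomes per data point should compete with the PQC class for all bounded labels. For circuits with trainable input offsets and output scale, on uniform inputs, RFF then succeeds with polynomial overhead. Its frequencies come from running the training algorithm on random labels. For standard Pauli-encoded circuits which are trainable on product distributions, one explicit classical frequency distribution works with quasi-polynomial overhead, for all such circuits and for independent uniform or Gaussian inputs of any width. The exponent in the underlying norm bound has the optimal order.
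\end{abstract}

\section{Introduction}

Variational quantum machine learning (QML) fits a parameterized quantum circuit (PQC) to data with the help of a classical optimizer. To understand where this could be useful, one studies \emph{dequantization}, that is, classical algorithms which provably learn as well as the quantum model.

Since PQC models are trigonometric polynomials~\cite{SSM}, random Fourier features (RFF) are a natural candidate~\cite{LTD}. The central guarantee for this approach is Theorem~1 of Sweke et al.~\cite{SRJ}. It assumes that the optimal PQC function $f^*$ has norm at most $C$ in the reproducing kernel Hilbert space (RKHS) defined by a frequency distribution $p$. It then bounds the cost of reaching the risk of $f^*$ in terms of $C$ and the inverse norm of the kernel integral operator. This leads to three conditions for efficiency: $p$ should be \emph{aligned} with $f^*$, \emph{concentrated}, and \emph{easy to sample}. How to verify these conditions, or to find $p$, without first learning $f^*$ is left open there.

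Later work has extended the guarantee to quantum kernels and classification~\cite{Sah} and to reinforcement learning~\cite{RJSS}, and has shown that some of the kernels can be evaluated exactly~\cite{SSG}. These results still require a suitable re-weighting to be supplied. Ref.~\cite{Sah} asks whether distributions which do not depend on the quantum model can suffice.

Our starting point is that $f^*$ is a relevant benchmark only if training can reach it. We show that, for common architectures, this forces a good frequency distribution to exist. Our results are as follows.
\begin{enumerate}
\item For any input distribution, concentration is unnecessary and alignment is needed only up to an $L^1$ error, provided RFF is fitted with a clipped output (Theorem~\ref{t:gen}). This can save exponentially many features.
\item On uniform inputs, this weaker alignment \emph{follows} from trainability, and is equivalent to it up to polynomial factors (Theorem~\ref{t:unif}). At fixed accuracy, training with $S$ shots is matched by RFF with $O(S)$ features. A quantum computer can draw these before any data are seen.
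\item For standard Pauli encodings and a broad family of product inputs, the uniform distribution over frequencies with $O(\log S)$ non-zero entries suffices at fixed accuracy (Theorem~\ref{t:prod}). None of the three conditions is assumed, and the algorithm is entirely classical.
\end{enumerate}
The last two are our main results. Trainability is meant in the agnostic sense, with no promise on the labels, as in Ref.~\cite{SRJ}.

Section~\ref{s:set} fixes the setting, and Section~\ref{s:pot} describes the algorithms to be compared. Section~\ref{s:res} contains the guarantees and lower bounds. Sections~\ref{s:disc} and~\ref{s:fut} discuss their scope, and the appendices contain the proofs.

\section{Setting and preliminaries}\label{s:set}

\subsection{Statistical learning framework}

Inputs lie in the torus $\X=[0,2\pi)^d$ and labels in $[-b,b]$. A regression problem is a distribution $P$ of pairs $(x,y)$, with input marginal $\mu$ and risk $R(f)=\E(f(x)-y)^2$. Inner products of functions, and the norms $\|\cdot\|_1$ and $\|\cdot\|_2$, refer to $\mu$. We write $[u]=\max\{-b,\min\{b,u\}\}$, and $\Lambda=\log(2/\delta)$ for a failure probability $\delta\in(0,1]$.

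\subsection{Re-weighted kernels and random Fourier features}

A \emph{re-weighting} is a probability distribution $p$ on $\mathbb Z^d$. We allow it to use frequencies outside the spectrum of the PQC. Draw $\nu=(\omega,\gamma)$ with $\omega\sim p$ and $\gamma$ uniform in $[0,2\pi)$, and put
\[
\psi(x,\nu)=\sqrt2\cos(\langle\omega,x\rangle+\gamma),\qquad K_p(x,x')=\E_\nu\,\psi(x,\nu)\psi(x',\nu).
\]
The RKHS $\mathcal H_p$ consists of the functions $h=\E_\nu\, a(\nu)\psi(\cdot,\nu)$ with $\E a^2<\infty$, and $\|h\|_{K_p}^2$ is the least such $\E a^2$. For a real trigonometric polynomial with Fourier coefficients $\hat h(\omega)$, the choice $a=\sqrt2\operatorname{Re}(\hat h(\omega)e^{-i\gamma})/p(\omega)$ gives
\begin{equation}\label{e:norm}
\|h\|_{K_p}^2\le\sum_\omega|\hat h(\omega)|^2/p(\omega).
\end{equation}
By Cauchy--Schwarz in $a$ and its equality case, every real $g\in L^2(\mu)$ satisfies
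\begin{equation}\label{e:dual}
\max_{\|h\|_{K_p}\le C}\langle g,h\rangle=C\,|g|_p,\qquad |g|_p^2:=\sum_\omega p(\omega)\,\big|\E_\mu\, g(x)e^{-i\langle\omega,x\rangle}\big|^2 .
\end{equation}

\begin{definition}[Approximate alignment]
A function $f$ is \emph{$(C,\eta)$-aligned} with $p$ under $\mu$ if some $h$ satisfies $\|h\|_{K_p}\le C$ and $\|f-h\|_1\le\eta$. A class is aligned if all its members are.
\end{definition}
The assumption of Ref.~\cite{SRJ} gives alignment with $\eta=0$.

\subsection{PQC models and their symmetries}

A PQC model is $f_\theta(x)=\langle0|U^\dagger(x,\theta)OU(x,\theta)|0\rangle$, where $x$ enters through gates $e^{-iHx_j}$. We assume that all frequencies lie in $\{-L,\dots,L\}^d$ for some $L\ge1$, as for Pauli encodings, and that $\|O\|\le b$. Throughout, $\F$ is a class of such functions.

\begin{definition}[Closed classes]
$\F$ is \emph{shift-closed} if it contains $t f(\cdot+s)$ whenever $f\in\F$, $s\in\X$ and $t\in[0,1]$. It is \emph{reflection-closed} if, in addition, it is invariant under each substitution $x_j\mapsto-x_j$.
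\end{definition}

An architecture is shift-closed once it has a trainable offset for each input coordinate and a trainable output factor in $[0,1]$. It is reflection-closed if it has such a factor, and each encoding gate is a single-qubit Pauli rotation between two freely trainable single-qubit gates. Indeed, the neighbouring gates can absorb an offset, and can reverse the rotation by conjugating it with an anticommuting Pauli operator. This is the usual layout of data re-uploading circuits. No restriction is placed on depth or entangling gates.

\section{Potential of RFF for dequantizing trainable models}\label{s:pot}

In variational QML, the optimizer learns about an input through the measurement outcomes of circuits which encode it. We model this as follows.

\begin{definition}[Learners and trainability]\label{d:learn}
A \emph{$(k,S)$-learner}, with $k\ge2$ and $S\ge1$, is a randomized algorithm which works in $S$ rounds. In each round it adaptively chooses an \emph{experiment}: measurable functions $\varphi_1,\dots,\varphi_k\ge0$ of $(x,y)$ which sum to one. A fresh pair $(x,y)\sim P$ is drawn. The learner sees $y$ and an outcome $o$, drawn with probability $\varphi_o(x,y)$. At the end it outputs a function $F\colon\X\to[-b,b]$.

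For $0<\Delta\le b^2$, the learner \emph{$\Delta$-trains $\F$ under $\mu$} if, for every $P$ with marginal $\mu$, it achieves $R(F)\le\inf_{f\in\F}R(f)+\Delta$ with probability at least $1/2$.
\end{definition}

This covers stochastic gradient descent with fresh data and $m$ binary measurements per data point~\cite{SGD}, with $k=2^m$. It also covers any optimizer which estimates $Q$ expectations of $[-1,1]$-valued functions, such as rescaled losses, gradients or Hessians, and succeeds with probability $3/4$ whenever the estimates are accurate to within $\tau$. By Hoeffding's inequality one can then take $k=2$ and $S=O(Q\tau^{-2}\log 2Q)$. The learner's computation is unrestricted, and $F$ need not belong to $\F$.

On the classical side, we keep the features of Ref.~\cite{SRJ} and change how they are fitted.

\begin{algo}[Clipped RFF regression]\label{a:rff}
Given $p$, $C$, $M$ and $n$ data points:
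\begin{enumerate}
\item Draw $\nu_1,\dots,\nu_M$ independently, and set $\phi(x)=M^{-1/2}(\psi(x,\nu_l))_{l\le M}$.
\item Set $w_1=0$ and $\alpha=6C/(4b\sqrt{2n})$. For $i\le n$, let $q_i=2([\langle w_i,\phi(x_i)\rangle]-y_i)\phi(x_i)$, and let $w_{i+1}$ be the projection of $w_i-\alpha q_i$ onto the Euclidean ball of radius $6C$.
\item Output $f_{\rm RFF}=[\langle\bar w,\phi(\cdot)\rangle]$, where $\bar w=\frac1n\sum_{i\le n}w_i$.
\end{enumerate}
\end{algo}
After sampling, this takes $O(nMd)$ arithmetic operations.

\begin{question}[Dequantization from trainability]\label{q}
If a PQC class can be trained efficiently, is there a re-weighting for which Algorithm~\ref{a:rff} efficiently matches its best member? Can one sample from that re-weighting without knowing $P$?
\end{question}

\textbf{Note on related work:} Ref.~\cite{Cer} discusses links between trainability and classical simulation. Ref.~\cite{GGPD} constructs trainable models which cannot be dequantized, by building a fixed hard function into the circuit. Those models are not shift-closed.

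Definition~\ref{d:learn} is a variant of the statistical query model~\cite{Kea} and its few-bit versions~\cite{BD}. Extracting features from a learner's queries on uninformative labels is a known technique~\cite{Fel,GKK}, and Ref.~\cite{KM} relates gradient descent to random features. The features in such reductions depend on the learner or the class. In our setting they could be as hard to evaluate as the PQC itself. The closest results of which we are aware are Refs.~\cite{DFT,DKPZ}, whose use of $L^1$ duality we borrow. They show that polynomial regression~\cite{KKMS} is optimal for agnostic statistical query learning, by hiding a function of few variables through permutations or rotations. A PQC has fixed wiring and generally has neither symmetry. Our proofs use only symmetries which act on each coordinate separately.

\section{Generalization and efficiency guarantees for clipped RFF regression}\label{s:res}

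We first show that approximate alignment suffices, and then derive it from trainability in two ways.

\subsection{Efficiency of RFF under approximate alignment}

\begin{theorem}[RFF vs.\ approximately aligned models]\label{t:gen}
Let $P$ be any regression problem, and let the bounded function $f$ be $(C,\eta)$-aligned with $p$ under its marginal. With probability at least $1-\delta$,
\begin{equation}\label{e:gen}
R(f_{\rm RFF})-R(f)\le 4b\eta+72\,bC\sqrt{\Lambda/M}+140\,bC\sqrt{\Lambda/n}.
\end{equation}
In particular, $n,M\ge(212\,bC/\epsilon)^2\Lambda$ gives excess risk at most $4b\eta+\epsilon$. If $f$ minimizes $R$ over $\mathcal H_p$ and $\|f\|_{K_p}\le C$, the first two terms in~\eqref{e:gen} can be replaced by $320\,C^2\Lambda/M$.
\end{theorem}

The kernel integral operator does not appear. The proof, in Appendix~\ref{p:gen}, combines the matching loss behind the GLMtron algorithm~\cite{AHW,KKKS} with random feature approximation. Rates of the order in~\eqref{e:gen} are familiar for Lipschitz losses~\cite{RR08,Bach}. What we need from the theorem is that an $L^1$ error is tolerated under the quadratic loss. The same proof gives the following.

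\begin{observation}[Alignment implies trainability]\label{o:conv}
If $\F$ is $(C,\eta)$-aligned with $p$ under $\mu$, then a one-bit version of Algorithm~\ref{a:rff}, with $k=2$ and $S=O((1+bC/\epsilon)^4)$, trains $\F$ under $\mu$ to accuracy $4b\eta+\epsilon$.
\end{observation}

RKHS norms are invariant under shifts. For the unweighted PQC kernel of Ref.~\cite{SRJ}, they are also invariant under reflections. The assumption $\|f^*\|_{K_p}\le C$ therefore makes the corresponding closure of $\{f^*\}$ trainable under every marginal. In this sense the hypotheses below are weaker than that of Ref.~\cite{SRJ}.

\subsection{A re-weighting from the training algorithm}

Let $\mu$ be uniform. The \emph{blank run} of a learner is its run on uniform inputs with independent, uniformly random labels $\pm b$. We write $\E_0$ for expectation over this run. For $z=(\sigma,o)\in\{\pm1\}\times\{1,\dots,k\}$, let $\varphi_{i,z}(x)=\varphi_o(x,\sigma b)$ be the function chosen in round $i$, and let $\bar\varphi_{i,z}$ be its mean over $x$. Omitting terms with mean zero, define
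\begin{equation}\label{e:m}
m_1(\omega)=\frac1{2kS}\,\E_0\sum_{i,z}\frac{|\hat\varphi_{i,z}(\omega)|^2}{\bar\varphi_{i,z}},\qquad m_2(\omega)=\frac{\E_0|\hat F(\omega)|^2}{b^2}.
\end{equation}
Both have total mass at most one, by Parseval's identity and $0\le\varphi_{i,z}\le1$.

\begin{theorem}[RFF vs.\ trainable models: polynomial overhead]\label{t:unif}
Suppose a $(k,S)$-learner $\Delta$-trains a shift-closed class $\F$ under the uniform distribution. Let $p\ge(m_1+m_2)/4$ be any re-weighting, and put
\begin{equation}\label{e:C}
C=3b\big(\sqrt{kS}+2b^2/\Delta\big),\qquad\eta=\sqrt{8\Delta}.
\end{equation}
Then $\F$ is $(C,\eta)$-aligned with $p$ under the uniform distribution. Consequently, for every $P$ with uniform marginal, Algorithm~\ref{a:rff} with $n,M\ge(212\,bC/\epsilon)^2\Lambda$ achieves
\[
R(f_{\rm RFF})\le\inf_{f\in\F}R(f)+12\,b\sqrt\Delta+\epsilon
\]
with probability at least $1-\delta$.
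\end{theorem}

The proof is in Appendix~\ref{p:unif}. A label pattern with little Fourier weight under $p$, once randomly shifted, looks to the learner like a blank run. If training succeeds nevertheless, no PQC function can correlate with that pattern. Duality turns this into alignment. Together with Observation~\ref{o:conv}, we obtain a necessary and sufficient condition.

\begin{corollary}
Let $b=1$, let the inputs be uniform, and let $(\F_d)$ be shift-closed classes. They can be $\Delta$-trained for every $\Delta$ with $kS=\mathrm{poly}(d,1/\Delta)$ if and only if, for every $\eta\in(0,1]$, they are $(\mathrm{poly}(d,1/\eta),\eta)$-aligned with some re-weighting.
\end{corollary}

\subsection{RFF implementation}

The distribution in Theorem~\ref{t:unif} never has to be written down. It is accessible by quantum Fourier sampling~\cite{BV}, a technique applied to PQC functions in Ref.~\cite{BRGD}. The next lemma is proved in Appendix~\ref{p:samp}.

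\begin{lemma}[Sampling the frequencies]\label{l:samp}
Suppose the learner of Theorem~\ref{t:unif} succeeds with probability $2/3$ and runs in polynomial time, with $kS=\mathrm{poly}(d)$. Suppose its experiments are computational-basis measurements, and $F/b$ is a Pauli expectation value, of polynomial-size circuits with Pauli-rotation encodings. Then a re-weighting satisfying the conclusion of Theorem~\ref{t:unif} can be sampled in expected quantum polynomial time, without access to $P$.
\end{lemma}

\textbf{Summary:} On uniform inputs, the quantum device is needed only to list $M$ integer vectors in advance. Training on the data and inference are classical.

\subsection{An explicit re-weighting for product inputs}

We now remove the quantum device altogether, and allow non-uniform inputs. Real-valued inputs are read modulo $2\pi$.

\begin{definition}[Regular marginals]
Let $\rho\in(0,1]$. A distribution $\mu_j$ on $\mathbb R$ is \emph{$\rho$-regular} if it is the law of a uniform point in a random bounded interval $J$, possibly of length zero, such that $\E_J\Var_J(g)\ge\rho\Var_{\mu_j}(g)$ for all $g\in L^2(\mu_j)$.
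\end{definition}

Regularity does not depend on location or scale. The uniform distribution on any interval is $1$-regular. A density between $a$ and $a'$ times the uniform density of an interval $I$ is $(a/a')$-regular: take $J=I$ with probability $a$, and a single point otherwise.

Every Gaussian is $2/3$-regular. To see this, let $X$ be standard Gaussian in $\mathbb R^3$. Given $\|X\|$, the coordinate $X_1$ is uniform on $[-\|X\|,\|X\|]$, and by symmetry
\[
\Var\E\big[g(X_1)\,\big|\,\|X\|\big]\le\Var\Big(\tfrac13\sum_{i\le3}g(X_i)\Big)=\tfrac13\Var g(X_1).
\]

A \emph{box} is a set $\prod_j\{a_j,a_j'\}$, where $a_j=a_j'$ is allowed. Let $\Gamma_{T,D}$ be the set of vectors in $\{-D,\dots,D\}^d$ with at most $T$ non-zero entries. Its uniform distribution $p_{T,D}$ is easy to sample classically.

\begin{theorem}[RFF vs.\ trainable models: one explicit re-weighting]\label{t:prod}
Let $\F$ be reflection-closed. Suppose that, for every box, some $(k,S)$-learner $\Delta$-trains $\F$ under the uniform distribution on that box. For each $\rho\in(0,1]$ there are explicit parameters
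\[
T=O\big(\rho^{-1}\log(kSb^2/\Delta)\big),\qquad D=\lceil4d^2L^2b^2/\Delta\rceil,\qquad C'\le b\,(2dLb^2/\Delta)^{O(T)},
\]
with universal implied constants, such that $\F$ is $(C',3\sqrt{8\Delta})$-aligned with $p_{T,D}$ under every product of $\rho$-regular distributions. Consequently, for every $P$ with such a marginal, Algorithm~\ref{a:rff} with parameters $p_{T,D}$, $C'$ and $n,M\ge(212\,bC'/\epsilon)^2\Lambda$ achieves
\[
R(f_{\rm RFF})\le\inf_{f\in\F}R(f)+34\,b\sqrt\Delta+\epsilon
\]
with probability at least $1-\delta$.
\end{theorem}

The hypothesis holds whenever training succeeds on all product distributions. If $\rho$ is constant and $k$, $S$, $L$, $b^2/\Delta$, $b^2/\epsilon$ and $\Lambda$ are polynomial in $d$, the total classical cost is $d^{O(\log d)}$.

The argument for Theorem~\ref{t:unif} does not apply directly, since shifts do not preserve $\mu$. In Appendix~\ref{p:prod} we instead write $\mu$ as a mixture of boxes. Reflections permute the corners of a box, and this gives a re-weighting of its Walsh functions. Because of shifts, that re-weighting can be chosen to depend only on the side lengths. The key step is a dimension-free inequality, Lemma~\ref{l:box}, which shows that side lengths alone cannot single out a large Walsh coefficient of high degree.

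\subsection{Lower bounds for RFF efficiency}

The following three lemmas are proved in Appendix~\ref{p:low}. The first concerns the norm bounds in our main theorems.

\begin{lemma}[Sharpness of the alignment bounds]\label{l:sharp}
Let $b=1$ and $k=2$, and fix $\Delta>0$.
\begin{enumerate}
\item[(a)] Some shift-closed class is $\Delta$-trainable on uniform inputs with $S=O(d\log 2d)$, but is $(C,1/4)$-aligned with a re-weighting only if $C^2\ge d/4$.
\item[(b)] For every $p$ and $1\le r\le d$, some reflection-closed class with $L=1$ is $\Delta$-trainable under all marginals with $S=O(4^r)$, but is $(C,1/4)$-aligned with $p$ on uniform inputs only if $C^2\ge\frac14\binom dr$.
\item[(c)] For every $p$, some reflection-closed class with $L=1$ is $\Delta$-trainable under all marginals with $S=O(1)$, but is $(C,1/4)$-aligned with $p$ under the uniform distribution on $\{0,\pi\}^d$ only if $C^2\ge2^{d-1}$.
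\end{enumerate}
\end{lemma}

At fixed small $\Delta$, the bound $C^2=O(S)$ of Theorem~\ref{t:unif} is thus optimal up to a logarithm. The bound $d^{O(\log S)}$ of Theorem~\ref{t:prod} is optimal among re-weightings which do not depend on the architecture, for $S\le2^{\sqrt d}$. Regularity cannot be dropped from that theorem.

\begin{lemma}[Sharpness of the feature count]\label{l:M}
For $0<\epsilon\le b\min\{b,C\}/5$, there are a one-qubit PQC, a problem $P$ and a re-weighting with $\|f^*\|_{K_p}=C$ and $p(0)\ge1/2$, with the following property. Any predictor which is a function of $M$ random features needs $M\ge b^2C^2\log(1/\delta)/(18\epsilon^2)$ to have excess risk at most $\epsilon$ with probability $1-\delta$.
\end{lemma}

Ref.~\cite{SRJ} states the smaller count $M=\tilde O(1/\epsilon)$, also for re-weighted kernels. The underlying bound~\cite{RR17} concerns a risk minimizer over the whole RKHS, whereas Ref.~\cite{SRJ} applies it to a minimizer over a ball. Lemma~\ref{l:M} shows that the stronger assumption cannot be omitted. Under that assumption, Theorem~\ref{t:gen} gives $M=O(C^2\Lambda/\epsilon)$.

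\begin{lemma}[Exponential gain over linear RFF models]\label{l:sep}
Let $b=1$, $r\ge2$ and $d=3r^4$. There are a polynomial-size PQC function $f$, a marginal $\mu$ and an explicit $p$ such that $f$ is $(d,1/r)$-aligned with $p$ under $\mu$. Yet, for labels $y=f(x)$, every linear combination of at most $2^r$ Fourier features with integer frequencies has excess risk at least $1/56$.
\end{lemma}

No choice of re-weighting or regularization lets ridge regression on polynomially many features solve this example. Algorithm~\ref{a:rff} reaches excess risk $4/r+\epsilon$ with $O(d^2\Lambda/\epsilon^2)$ features.

\section{Discussion and conclusions}\label{s:disc}

The conditions of Ref.~\cite{SRJ} concern the Fourier spectrum of an unknown optimum. For the architectures considered here, we have replaced them by the requirement that training works. This answers Question~\ref{q} with polynomial overhead on uniform inputs. On regular product inputs, it gives a fully explicit algorithm with quasi-polynomial overhead.

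The results have definite limits. Accuracy $\Delta$ for the learner becomes $O(b\sqrt\Delta)$ for RFF, which is harmless for polynomial-time claims only when $\Delta$ can be made inverse-polynomial. Theorems~\ref{t:unif} and~\ref{t:prod} say nothing about training which succeeds only for specially structured labels. They also do not cover strongly correlated inputs, architectures without the closure properties, or optimizers which rely on extracting many bits from each data point. A quantum advantage remains possible in each of these cases.

\section{Future directions}\label{s:fut}

\textbf{Polynomial overhead on product inputs:} Lemma~\ref{l:sharp}(b) concerns re-weightings which ignore the architecture. Can an architecture-dependent choice make Theorem~\ref{t:prod} polynomial?

\textbf{Correlated inputs:} Lemma~\ref{l:box} relies on independence of the coordinates. A version for weakly dependent coordinates would be a first step towards more realistic data.

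\appendix

\section{Proof of Theorem~\ref{t:gen} and Observation~\ref{o:conv}}\label{p:gen}

\textbf{A convex surrogate.} Let $\ell(u,y)=(u-y)^2-(|u|-b)_+^2$ and $\tilde R(h)=\E\,\ell(h(x),y)$. Since $\partial_u\ell=2([u]-y)$, the loss is convex and $4b$-Lipschitz in $u$, and $([u]-y)^2\le\ell(u,y)\le(u-y)^2$. Hence
\begin{equation}\label{e:sur}
R([h])\le\tilde R(h)\le R(h),\qquad\tilde R(h)\le R(f)+4b\|h-f\|_1 .
\end{equation}

\textbf{Approximation.} Let $h=\E_\nu a(\nu)\psi(\cdot,\nu)$ with $\E a^2\le C^2$ witness the alignment. We claim that, with probability $1-\delta/2$, some $h_w=\langle w,\phi(\cdot)\rangle$ satisfies
\begin{equation}\label{e:app}
\|w\|\le6C,\qquad\|h_w-h\|_2^2\le320\,C^2\Lambda/M .
\end{equation}
Put $B=\lceil8\Lambda\rceil\le10\Lambda$. If $M<B$, take $w=0$ and use $|h|\le C$.

Otherwise, form $B$ disjoint batches of $m=\lfloor M/B\rfloor\ge M/(2B)$ features. Let $h_j$ be the average of $a(\nu_l)\psi(\cdot,\nu_l)$ over batch $j$, so that $\E\|h_j-h\|_2^2\le2C^2/m$. Call the batch good if $\|h_j-h\|_2^2\le16C^2/m$ and its average of $a(\nu_l)^2$ is at most $8C^2$. By Markov's inequality, this has probability at least $3/4$. By Hoeffding's inequality, at least $B/2$ batches are good with probability $1-e^{-B/8}\ge1-\delta/2$. Take $h_w$ to be the average of the good $h_j$. Then $\|w\|^2\le8MC^2/(mB/2)\le32C^2$ and $\|h_w-h\|_2^2\le16C^2/m$, which proves~\eqref{e:app}.

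\textbf{Optimization.} Fix the features and this $w$, and put $G=4\sqrt2\,b$. Given the past, $q_i$ is an unbiased estimate of the gradient $\nabla_i$ of $w'\mapsto\tilde R(h_{w'})$ at $w_i$, and $\|q_i\|\le G$. Summing the inequalities
\[
\|w_{i+1}-w\|^2\le\|w_i-w\|^2-2\alpha\langle q_i,w_i-w\rangle+\alpha^2G^2
\]
gives $\sum_i\langle q_i,w_i-w\rangle\le6CG\sqrt n$. Given the past, the martingale difference $\langle\nabla_i-q_i,w_i-w\rangle$ lies in an interval of length $24CG$. By the Azuma--Hoeffding inequality, these differences sum to at most $6CG\sqrt{8n\Lambda}$ with probability $1-\delta/2$. Convexity and $\Lambda\ge\log2$ then give
\[
\tilde R(h_{\bar w})-\tilde R(h_w)\le6CG\,(1+\sqrt{8\Lambda})/\sqrt n\le140\,bC\sqrt{\Lambda/n}.
\]
Together with~\eqref{e:sur} and~\eqref{e:app}, this proves~\eqref{e:gen}.

For the last claim of the theorem, take $h=f$. Since $p$ is discrete, $h_w\in\mathcal H_p$. Optimality of $f$ then gives $\tilde R(h_w)\le R(h_w)=R(f)+\|h_w-f\|_2^2$.

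\textbf{One bit per sample.} For Observation~\ref{o:conv}, choose $l\le M$ uniformly in round $i$, and request a sign $o$ with conditional mean
\[
\big([h_{w_i}(x)]-y\big)\,\psi(x,\nu_l)\big/(2\sqrt2\,b)\in[-1,1].
\]
Then $G\sqrt M\,o\,e_l$ is an unbiased gradient estimate of norm $G\sqrt M$. With step size $\alpha/\sqrt M$, the same proof gives~\eqref{e:gen} with its last term multiplied by $\sqrt M$. Apply this with $\delta=1/2$ to an $f\in\F$ whose risk is within $\epsilon/2$ of the infimum. It suffices to take $M=O((1+bC/\epsilon)^2)$ and $S=n=O(M^2)$. \qed

\section{Proof of Theorem~\ref{t:unif}}\label{p:unif}

We use the following consequence of Sion's minimax theorem~\cite{Sion}. If $\mathcal B\subset L^2(\mu)$ is convex and weakly compact, and $f\in L^2(\mu)$, then
\begin{equation}\label{e:mm}
\min_{h\in\mathcal B}\|f-h\|_1=\max_{|g|\le1}\Big(\langle g,f\rangle-\max_{h\in\mathcal B}\langle g,h\rangle\Big).
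\end{equation}
The next lemma is stated for both of the groups we need. On $\mathbb Z_2^m$, frequencies are Walsh characters, and all definitions are read accordingly.

\begin{lemma}\label{l:key}
Let the input space be $\X$ or $\mathbb Z_2^m$, with the uniform distribution. Suppose a $(k,S)$-learner $\Delta$-trains a shift-closed class $\F$ of functions bounded by $b$. Let $p\ge(m_1+m_2)/4$, and let $C,\eta$ be as in~\eqref{e:C}. Then $\langle g,f\rangle\le\eta+C|g|_p$ for all $f\in\F$ and $|g|\le1$.
\end{lemma}

\begin{proof}
By scaling, it suffices to show $\langle g,f\rangle\le\sqrt{2\Delta}+C|g|_p$ for $|g|\le1/2$. This is immediate if $|g|_p>\tau:=b/(2C)$ or $\langle g,f\rangle\le0$. Assume that neither holds.

For a group element $s$, put $g_s=g(\cdot+s)$. Let $P_s$ have labels $\pm b$ with $\E[y|x]=bg_s(x)$. Let $\mathbb P_s$ be the law of the learner's private randomness and replies under $P_s$, and let $\mathbb Q$ be their law in the blank run.

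Given the past, the reply $z=(\sigma,o)$ in round $i$ has probability $\bar\varphi_{i,z}/2$ under $\mathbb Q$. Under $\mathbb P_s$, it has probability
\[
\tfrac12\big(\bar\varphi_{i,z}+\sigma\langle g_s,\varphi_{i,z}\rangle\big)\ge\tfrac14\bar\varphi_{i,z}.
\]
The chain rule and the bound $\mathrm{KL}\le\chi^2$ yield
\[
\mathrm{KL}(\mathbb Q\,\|\,\mathbb P_s)\le\E_0\sum_{i,z}\langle g_s,\varphi_{i,z}\rangle^2/\bar\varphi_{i,z}.
\]
For uniform $s$ and any real $u$, Parseval's identity gives $\E_s\langle g_s,u\rangle^2=\sum_\omega|\hat g(\omega)|^2|\hat u(\omega)|^2$. The blank run does not depend on $s$, and $m_1,m_2\le4p$. Therefore
\[
\E_s\mathrm{KL}(\mathbb Q\,\|\,\mathbb P_s)\le8kS\tau^2,\qquad\E_s\E_0\langle g_s,F\rangle^2\le4b^2\tau^2 .
\]
By the inequalities of Pinsker, Jensen and Markov,
\[
\E_s\,\mathbb P_s\big(2b\langle g_s,F\rangle\ge\Delta\big)\le2\tau\sqrt{kS}+4b^2\tau/\Delta=1/3 .
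\]
Fix an $s$ for which this probability is at most $1/3$. Under $P_s$ we have $R(u)=b^2-2b\langle g_s,u\rangle+\|u\|_2^2$, so $R(F)>b^2-\Delta$ with probability at least $2/3$. Training succeeds with probability at least $1/2$, so the two events intersect. It follows that $\inf_\F R>b^2-2\Delta$.

On the other hand, put $t=\langle g,f\rangle/b\in[0,1]$. The function $tf(\cdot+s)$ belongs to $\F$ and has risk at most $b^2-\langle g,f\rangle^2$. Hence $\langle g,f\rangle\le\sqrt{2\Delta}$.
\end{proof}

The RKHS ball of radius $C$ is the image of a Hilbert ball under a bounded linear map, so it is weakly compact in $L^2(\mu)$. Lemma~\ref{l:key}, together with~\eqref{e:dual} and~\eqref{e:mm}, gives the claimed alignment. Since $4\sqrt8<12$, the risk bound follows by applying Theorem~\ref{t:gen} to a function in $\F$ whose risk is sufficiently close to the infimum. \qed

\section{Proof of Lemma~\ref{l:samp}}\label{p:samp}

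Modify each experiment so that, with probability $1/(6S)$, its outcome is replaced by a uniformly random one. The new learner succeeds with probability at least $1/2$, and has $\bar\varphi_{i,z}\ge1/(6kS)$. We apply Theorem~\ref{t:unif} to this learner.

Each function $u\in\{\varphi_{i,z},F/b\}$ equals $\langle0|V(x)|0\rangle$ for a polynomial-size circuit $V(x)$. To obtain $V$, run the given circuit, apply the Pauli observable or flag the other outcomes in an ancilla, and undo the circuit.

Let $N$ be a power of two exceeding twice the largest frequency component of $u$. Prepare the uniform superposition over the grid $(2\pi/N)\mathbb Z_N^d$, and apply $V(x)$ to a second register, controlled on $x$. Then Fourier transform the first register and measure both. The outcome $(\omega,0)$ has probability $|\hat u(\omega)|^2$, since there is no aliasing. We call this a successful \emph{attempt} with result $\omega$.

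To draw a frequency, simulate a blank run and toss a fair coin.
\begin{itemize}
\item On heads, make one attempt for $F/b$. Output its result, or $0$ if it fails.
\item On tails, choose $(i,z)$ uniformly, write $\varphi=\varphi_{i,z}$ and $z=(\sigma,o)$, and repeat the following. Make an attempt for $\varphi$, and output its result if it succeeds. Otherwise run the experiment on a uniform input with label $\sigma b$, and output $0$ if the outcome is $o$.
\end{itemize}
Each repetition stops with probability between $\bar\varphi$ and $\|\varphi\|_2^2+\bar\varphi\le2\bar\varphi$. The loop therefore takes at most $6kS$ repetitions in expectation, and returns $\omega$ with probability at least $|\hat\varphi(\omega)|^2/(2\bar\varphi)$. The overall output distribution is at least $m_1/4+m_2/2$. \qed

\section{Proof of Theorem~\ref{t:prod}}\label{p:prod}

Passing from a product distribution to random two-point sets is a standard symmetrization~\cite{BOW}, and the induction below follows the usual pattern for hypercontractivity~\cite{OD}. We also use the Efron--Stein decomposition~\cite[Ch.~8]{OD}. Under a product measure, $g=\sum_{U\subseteq\{1,\dots,d\}}g_U$ orthogonally, where $g_U$ depends only on the coordinates in $U$ and has mean zero in each of them. We write $g^{\le T}=\sum_{|U|\le T}g_U$.

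\subsection{An inequality for random boxes}

Let $\mu$ be a product of $\rho$-regular distributions. Independently for each $j$, draw the interval $J_j$, and two independent uniform points $x_j,x'_j$ in it. If $|x_j-x_j'|>|J_j|/2$, reset $x_j'$ to $x_j$. Each pair is exchangeable, so a uniform corner of the box $B=\prod_j\{x_j,x_j'\}$ has law $\mu$.

Let $\xi_j=|x_j-x_j'|$ be the side lengths, and let $\zeta=(J_j,\xi_j)_{j\le d}$. For a function of one variable, put $g_\pm=\frac12\big(g(\max\{x_j,x'_j\})\pm g(\min\{x_j,x'_j\})\big)$. The Walsh coefficient $\hat g_B(U)$ is obtained by applying the minus operation in the coordinates of $U$, and the plus operation in all others. Define
\[
W_\zeta(U)=\E\big[\hat g_B(U)^2\,\big|\,\zeta\big].
\]

\begin{lemma}\label{l:box}
Let $\lambda=33/32$. For every bounded real $g$ and every integer $T\ge0$,
\begin{align}
\E\sum_U\lambda^{|U|}W_\zeta(U)^2&\le\E_\mu\, g^4,\label{e:four}\\
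\E\sum_U2^{-|U|}W_\zeta(U)&\le\|g^{\le T}\|_2^2+e^{-\rho T/32}\|g\|_2^2 .\label{e:two}
\end{align}
\end{lemma}

\begin{proof}
\emph{One coordinate.} Let $d=1$, allow $g$ to take values in a real Hilbert space, and put $A_\pm=\E[\|g_\pm\|^2\,|\,\zeta]$. We first show that, conditionally on $J$,
\begin{equation}\label{e:one}
\E A_-^2\le64\,\E A_+A_-,\qquad\Var_J(g)\le16\,\E A_- .
\end{equation}
This is trivial if $J$ is a point. Otherwise rescale to $J=[0,1]$, and define
\[
I_\pm(\xi)=\frac14\int_0^{1-\xi}\|g(a+\xi)\pm g(a)\|^2\,da .
\]
For both choices of sign,
\[
g(a+2\xi)-g(a)=\big(g(a+2\xi)\pm g(a+\xi)\big)\mp\big(g(a+\xi)\pm g(a)\big).
\]
Hence $I_-(2\xi)\le4\min\{I_+(\xi),I_-(\xi)\}$ for $\xi\le1/2$.

The side length has density $2(1-\xi)$ on $(0,1/2]$, where $A_\pm=I_\pm(\xi)/(1-\xi)$. Its remaining mass is at $0$, where $A_-=0$. Both parts of~\eqref{e:one} now follow:
\begin{gather*}
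\E A_-^2\le4\int_0^{1/2}I_-^2=8\int_0^{1/4}I_-(2\xi)^2\,d\xi\le128\int_0^{1/4}I_+I_-\le64\,\E A_+A_-,\\
\Var_J(g)=4\int_0^1I_-=8\int_0^{1/2}I_-(2\xi)\,d\xi\le32\int_0^{1/2}I_-=16\,\E A_- .
\end{gather*}
Average over $J$. The first part of~\eqref{e:one}, the parallelogram law and Jensen's inequality give
\begin{equation}\label{e:hyp}
\E\big[A_+^2+\lambda A_-^2\big]\le\E(A_++A_-)^2\le\E_\mu\|g\|^4 .
\end{equation}

\emph{Proof of~\eqref{e:four}.} We use induction on $d$, with base case~\eqref{e:hyp}. Let $\zeta'$ and $B'$ refer to the first $d-1$ coordinates. Fix $\zeta'$ and $U'\subseteq\{1,\dots,d-1\}$. Let $G(x_d)$ be the function $B'\mapsto\widehat{g(\cdot,x_d)}_{B'}(U')$, viewed as an element of $L^2$ of the conditional law of $B'$ given $\zeta'$. By independence of the coordinates,~\eqref{e:hyp} applied to $G$ reads
\[
\E_{\zeta_d}\big[W_\zeta(U')^2+\lambda W_\zeta(U'\cup\{d\})^2\big]\le\E_{x_d}\|G(x_d)\|^4 .
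\]
Here $\|G(x_d)\|^2$ is the quantity $W_{\zeta'}(U')$ for the function $g(\cdot,x_d)$. Multiply by $\lambda^{|U'|}$, sum over $U'$ and average over $\zeta'$. The induction hypothesis for $g(\cdot,x_d)$ bounds the result by $\E_\mu g^4$.

\emph{Proof of~\eqref{e:two}.} The left side equals $\|(V_1\otimes\dots\otimes V_d)g\|^2$, where $V_j$ maps $u\in L^2(\mu_j)$ to the pair of random variables $(u_+,u_-/\sqrt2)$. The positive operator $Q_j=V_j^*V_j$ has the bilinear form $\langle u,Q_jv\rangle=\langle u,v\rangle-\frac12\E\,u_-v_-$. It therefore fixes constants. By the second part of~\eqref{e:one} and regularity, it is at most $1-\rho/32$ on functions of mean zero. Thus $\bigotimes_jQ_j$ preserves each Efron--Stein subspace, and has norm at most $(1-\rho/32)^{|U|}$ on the subspace indexed by $U$.
\end{proof}

\subsection{From trainability to low degree}

Let $C$ and $\eta$ be as in~\eqref{e:C}. Fix $f\in\F$ and a function $|g|\le1$ on $\X$, both viewed as periodic functions on $\mathbb R^d$.

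Given side lengths $\xi$, consider the box $\prod_j\{0,\xi_j\}$ in $\X$, and identify it with $\mathbb Z_2^m$ by ignoring degenerate sides. Flipping side $j$ is the map $x_j\mapsto\xi_j-x_j$, which preserves $\F$. The restriction of $\F$ to this box is therefore shift-closed on $\mathbb Z_2^m$, and Lemma~\ref{l:key} provides a distribution $p_\xi$ over sets $U$.

Every box $B$ with side lengths $\xi$ is a translate of this one, and $\F$ is invariant under translations. So the \emph{same} $p_\xi$ satisfies, for all such $B$,
\[
\E_{x\in B}\,g(x)f(x)\le\eta+C\Big(\sum_Up_\xi(U)\,\hat g_B(U)^2\Big)^{1/2}.
\]
Average over $B$ given $\zeta$, using Jensen's inequality and $\sum_Up_\xi(U)W_\zeta(U)\le\max_UW_\zeta(U)$. Then average over $\zeta$. This gives
\begin{equation}\label{e:max}
\langle g,f\rangle\le\eta+C\big(\E\max_UW_\zeta(U)\big)^{1/2}.
\end{equation}

Set $r=\lceil4\log(2C/\eta)/\log\lambda\rceil$ and $T=\lceil64r/\rho\rceil$. Since $1\le C/\eta\le(kSb^2/\Delta)^{O(1)}$, this $T$ has the stated size. We treat sets with $|U|\le r$ by~\eqref{e:two}, and sets with $|U|>r$ by~\eqref{e:four} and Cauchy--Schwarz, to obtain
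\[
\E\max_UW_\zeta(U)\le2^r\|g^{\le T}\|_2^2+2^re^{-2r}+\lambda^{-r/2}\le2^r\|g^{\le T}\|_2^2+(\eta/C)^2 .
\]
Inserting this in~\eqref{e:max} gives $\langle g,f\rangle\le2\eta+C2^{r/2}\|g^{\le T}\|_2$ for all $|g|\le1$. By~\eqref{e:mm}, there is a function $u$ on $\X$ with
\begin{equation}\label{e:u}
u=u^{\le T},\qquad\|u\|_2\le C2^{r/2},\qquad\|f-u\|_1\le2\eta .
\end{equation}

\subsection{From low degree to Fourier features}

It remains to smooth $u$. Let $N=2D+1\ge(8bLd/\eta)^2$. Define $\kappa(a)=\sum_{|m|\le D}\kappa_me^{ima}$, where $\kappa_0=1$ and
\[
\kappa_m=\Big(1-\frac1N\Big)\Big(1-\frac{|m|}{D+1}\Big)\quad\text{for }m\ne0 .
\]
This is a mixture of the Fej\'er kernel and a constant, so $\kappa\ge1/N$.

Given $x\sim\mu$, independently draw grid points $z_j\in(2\pi/N)\mathbb Z_N$ with probabilities $\kappa(x_j-z_j)/N$. Then $\E[e^{imz_j}|x_j]=\kappa_me^{imx_j}$ for $|m|\le D$. In particular, $\E|e^{ix_j}-e^{iz_j}|^2=2(1-\kappa_1)\le6/N$, so the expected distance between $x_j$ and $z_j$ on the circle is at most $4/\sqrt N$. Bernstein's inequality $|\partial_jf|\le Lb$ now gives $\E|f(x)-f(z)|\le4bLd/\sqrt N\le\eta/2$.

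Let $v(z)=\E[u(x)|z]$ and $h(x)=\E[v(z)|x]$. By Jensen's inequality,
\[
\|f-h\|_1\le\E|f(x)-f(z)|+\E|f(z)-u(x)|\le2\,\E|f(x)-f(z)|+\|f-u\|_1\le3\eta .
\]

The function $v$ is the sum of at most $(d+1)^T$ terms $\E[u_U|z]$, each depending on at most $T$ coordinates. Its Fourier expansion on the grid is therefore supported on $\Gamma_{T,D}$. The law of $z_j$ is at least $1/N$ times the uniform law. Under the uniform law on the grid, each term thus has norm at most $N^{T/2}\|u_U\|_2$, and $v$ has norm at most $(N(d+1))^{T/2}\|u\|_2$.

Passing from $v$ to $h$ multiplies each Fourier coefficient by $\prod_j\kappa_{\omega_j}\in[0,1]$. Since $|\Gamma_{T,D}|\le(dN)^T$, equations~\eqref{e:norm} and~\eqref{e:u} give
\[
\|h\|_{K_{p_{T,D}}}\le C':=C\,2^{r/2}(2dN)^T\le b\,(2dLb^2/\Delta)^{O(T)}.
\]
This proves the alignment. The risk bound follows from Theorem~\ref{t:gen}, since $12\sqrt8<34$. \qed

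\section{Proofs of the lower bounds}\label{p:low}

\begin{proof}[Proof of Lemma~\ref{l:sharp}]
If $|f|\le1$ is $(C,1/4)$-aligned with $p$, then~\eqref{e:dual} gives $C|f|_p\ge\|f\|_2^2-1/4$. For $f=\cos\langle\omega,x\rangle$ with $\omega\ne0$, on uniform inputs, this says that $C^2\ge1/(4p(\{\pm\omega\}))$.

(a) Take all functions $t\cos(x_j+s)$. Their risks are determined, up to a common constant, by the $2d$ expectations of $y\cos x_j$ and $y\sin x_j$. These can be estimated to constant accuracy in $O(d\log 2d)$ rounds. Some $j$ has $p(\{\pm e_j\})\le1/d$.

(b) Choose $U$ of size $r$ with $p(\{\pm1_U\})\le1/\binom dr$, and take the reflection closure of $\cos\sum_{j\in U}x_j$. Let $p_U$ be uniform on the vectors with entries $\pm1$ on $U$ and $0$ elsewhere. By~\eqref{e:norm}, all members of the class have $K_{p_U}$-norm at most $2^{r/2}$. Observation~\ref{o:conv} gives trainability.

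(c) Choose $U$ with $p(\{\omega\equiv1_U\bmod2\})\le2^{-d}$, and take the reflection closure of $f=\prod_{j\in U}\cos x_j$. Its members have $K_{p_U}$-norm at most $1$, which gives trainability. On $\{0,\pi\}^d$, the function $f$ is a parity, with $\|f\|_2=1$ and $|f|_p^2\le2^{-d}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:M}]
Let $d=1$, let $x$ be uniform, and let $y=b\cos x$. Take $f_\theta=(3\epsilon/b)\cos(x+\theta)$. Set $p(1)=\beta=(3\epsilon/(bC))^2<1/2$ and $p(0)=1-\beta$. Then $\|f^*\|_{K_p}=C$, and
\[
R(f^*)=\tfrac12(b-3\epsilon/b)^2<b^2/2-\epsilon .
\]
With probability $(1-\beta)^M\ge e^{-2\beta M}$, all features are constant, and the risk is at least $b^2/2$. Success therefore requires $e^{-2\beta M}\le\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:sep}]
We combine the selector construction of Ref.~\cite{KP} with a variant of the dual polynomial of Ref.~\cite{Spa}. Read an input in $\{0,\pi\}^d$ as $r^4$ triples of bits $(s_i,u_{i0},u_{i1})$. Put $z_i=u_{is_i}$, $h=\sum_iz_i$ and $f=\min\{h,1\}$. One Pauli-$X$ rotation per coordinate, followed by a reversible circuit, computes $f$.

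Writing each bit as $(1-\cos x_j)/2$ shows that $h$ has Fourier $1$-norm at most $2r^4$. For $p\propto|\hat h|$, equation~\eqref{e:norm} gives $\|h\|_{K_p}\le d$.

Under $\mu$, let the selectors $s$ and the unselected bits be uniform and independent of $z$. Let $z$ be uniform among strings of Hamming weight $j$, where $j$ has the following law $\varpi$. For $1\le i\le r$, set $\varpi(r^2i^2)=r^{-4}i^{-2}$. Split the remaining mass equally between $0$ and $1$, so that each gets at least $2/5$. Then $\|f-h\|_1\le\sum_ir^2i^2\varpi(r^2i^2)=1/r$.

Let $c_j$ be the divided-difference weights on these $r+2$ nodes, normalized by $c_0=1$. They annihilate polynomials of degree at most $r$, and satisfy
\[
|c_1|=\prod_{i\le r}\frac{r^2i^2}{r^2i^2-1}\le2,\qquad|c_{r^2i^2}|=\frac{2\,(r!)^2}{(r^2i^2-1)(r-i)!\,(r+i)!}\le\frac3{r^2i^2}.
\]
Hence $\sum_jc_j^2/\varpi(j)\le25/2+9\pi^2/6<28$. Every polynomial $Q$ of degree at most $r$ has $\sum_jc_j(Q(j)-\min\{j,1\})=1$. By Cauchy--Schwarz, $\E(Q(|z|)-f)^2\ge1/28$.

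Now let $v$ be a combination of at most $2^r$ features. On $\{0,\pi\}^d$, each feature is a multiple of a parity. Conditioning on $(s,z)$ removes every parity which contains an unselected bit. A parity involving $u$-bits from more than $r$ triples thus survives for at most a $2^{-r-1}$ fraction of all $s$. For at least half of all $s$, the function $\E[v\,|\,s,z]$ therefore has degree at most $r$ in $z$. For these $s$, averaging over permutations shows that $\E[v\,|\,s,|z|]$ is a polynomial of degree at most $r$ in $|z|$. Jensen's inequality gives $\E(v-f)^2\ge1/56$.
\end{proof}

\end{document}
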